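# When Irrelevance Implies Factorization for Convex Sets of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Moral showed that a convex set of probabilities for two variables is the product of its marginals if and only if its extreme points factorize and one variable is irrelevant to the other. We sharpen this theorem and extend it to any number of variables. The marginals determine a *critical group* of variables, and factorization of the extreme points is needed only on this group. For every choice of marginals, this cannot be improved. In particular, irrelevance alone characterizes the product exactly when at most one marginal is not a simplex and at most one is not an affine section of the probability simplex. We then consider conditional independence, where the theorem is known to fail. Even when both of its hypotheses hold, deciding factorization is complete for the existential theory of the reals. As an application, we determine the complexity of finding a factorizing solution of the marginal problem.

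## 1 INTRODUCTION

When probabilities are only partly known, the available information can be described by a convex set of distributions (Walley 1991). Properties which are equivalent for one distribution then lead to different notions of independence. We use three of them, with the names given by De Campos and Moral (1995):

- Type-2.- Each extreme point of the joint set is a product.
- Type-3.- The joint set is the product of its marginal sets, also called their strong product.
- Type-4.- Observations about one variable leave the set for the other unchanged, up to scale.

The central result of De Campos and Moral (1995, Theorem 3) is that, for two variables, type-3 independence is the conjunction of type-2 and type-4 independence. They show by examples that type-2 cannot always be omitted, and that the equivalence fails for conditional independence.

Later work on these notions is surveyed by Couso et al. (2000) and Cozman (2012). The closest results to ours are those of De Cooman et al. (2011) on the largest joint set satisfying mutual irrelevance, the independent natural extension. For two variables it equals the strong product if one marginal is precise or vacuous, but it can be larger. Miranda and Zaffalon (2016) study these products further. Moral and Cano (2002) compare several conditional versions of strong independence.

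There is a related question in convex geometry. The minimal and maximal tensor products of two proper cones agree only if one cone is simplicial. This was proved for polyhedral cones by Aubrun et al. (2019), and for all finite-dimensional cones by Aubrun et al. (2021). We need a stronger polyhedral statement, which involves any number of cones simultaneously, and we prove it directly.

Our aim is to determine how much must be added to irrelevance in order to obtain factorization. Section 2 contains the notation and the geometric tools. Section 3 gives the sharp form of the De Campos–Moral theorem, for all marginals and any number of variables (Theorems 1 and 2). Section 4 shows that the condition missing in the conditional case is as complicated as an arbitrary system of polynomial equations (Theorems 3 and 4). Section 5 applies this to the marginal problem.

## 2 CALCULUS WITH CONVEX SETS AND THEIR CONES

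Let $X_1,\dots,X_n$, $n\ge2$, take values in finite sets $U_1,\dots,U_n$. A *group* is a non-empty set $A\subseteq[n]=\{1,\dots,n\}$, and $U_A=\prod_{i\in A}U_i$.

As in De Campos and Moral (1995), a convex set is the convex hull, CH, of finitely many real functions. The combination $H\otimes H'$ is the convex hull of the pointwise products $hh'$, with $h\in H$ and $h'\in H'$. The marginal of a joint set $H$ on $U_A$ is $H^A$. We write $\operatorname{cone}(H)$ for the non-negative multiples of members of $H$. A *slice in direction $A$* of a function is obtained by fixing all its coordinates outside $A$. Indicators of sets and points are written $1_s$ and $\delta_u$.

Fix convex sets of probabilities $H_i$ on $U_i$, and put $P_A=\bigotimes_{i\in A}H_i$.

**Definition 1** *$H_i$ is a **simplex** if its extreme points are affinely independent. It is a **section** if it contains every probability distribution in its affine hull.*

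Sets for a binary variable and $\varepsilon$-contamination models are simplices. The sections are the sets obtained by specifying the exact expectations of some functions. Precise and vacuous sets have both properties.

Let $E_A=\bigotimes_{i\in A}E_i$ be the linear span of $P_A$, where $E_i$ is the span of $H_i$. Let $K_A\subseteq E_A^*$ be the cone of linear functionals which are non-negative on $P_A$. It is polyhedral, pointed and full-dimensional. A member of $E_A$ lies in $\operatorname{cone}(P_A)$ if and only if every member of $K_A$ is non-negative on it.

A non-zero element of an extreme ray of $K_A$ will be called a *facet* for $A$, since it defines a facet of $\operatorname{cone}(P_A)$. Every member of $K_A$ is a sum of facets. The evaluations $\mathrm{ev}_u(h)=h(u)$, $u\in U_i$, belong to $K_i$. By Farkas' lemma, they generate $K_i$ if and only if $H_i$ is a section.

For disjoint groups $A,B$, we identify $K_{A\cup B}$ with the linear maps $E_B\to E_A^*$ sending $P_B$ into $K_A$. Thus $(\phi\otimes\psi)(q)=\psi(q)\phi$. The next facts are standard (Namioka and Phelps 1969, Van Dobben de Bruyn 2020).

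**Lemma 1**

1. *If $\phi$ and $\psi$ are facets for disjoint groups $A$ and $B$, then $\phi\otimes\psi$ is a facet for $A\cup B$.*
2. *If $j\notin A$ and $H_j$ is a simplex, then $K_{A\cup\{j\}}$ is generated by the products $\phi\otimes\psi$ with $\phi\in K_A$, $\psi\in K_j$.*

**Proof.-** Let $\phi\otimes\psi=\Phi_1+\Phi_2$ in $K_{A\cup B}$. Since $\phi$ is extreme, $\Phi_k(q)$ is a non-negative multiple of $\phi$ for every $q\in P_B$. So $\Phi_k=\phi\otimes\psi_k$, with $\psi_k\in K_B$ and $\psi_1+\psi_2=\psi$. Hence each $\psi_k$ is a multiple of $\psi$.

For the second part, the extreme points $q_k$ of $H_j$ are a basis of $E_j$. The dual basis $q_k^*$ lies in $K_j$, and $\Phi=\sum_k\Phi(q_k)\otimes q_k^*$. ∎

The following lemma extends a facet to one more variable without making it a product.

**Lemma 2** *Let $\phi$ be a facet for $A$ such that the facets not proportional to $\phi$ span $E_A^*$. If $j\notin A$ and $H_j$ is not a simplex, there is a facet $\Phi:E_j\to E_A^*$ for $A\cup\{j\}$ which has rank at least two and has $\phi$ in its range.*

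**Proof.-** Say that $x\in K_A$ *dominates* $\phi$ if $x-\varepsilon\phi\in K_A$ for some $\varepsilon>0$. Choose one facet on each extreme ray other than that of $\phi$. Their sum is interior to $K_A$, so it dominates $\phi$. A minimal subset whose sum dominates $\phi$ has at least two members, by extremality. Splitting it into two non-empty parts gives $x_1,x_2\in K_A$ such that $x_1+x_2$ dominates $\phi$, but neither $x_1$ nor $x_2$ does.

Some extreme point $q_0$ of $H_j$ is in the span of the others. Each of the others is a zero of some facet $y\in K_j$ with $y(q_0)>0$. One such $y$ cannot vanish on all of them. So $y\mapsto y(q_0)$ is positive at two or more vertices of a polytope which is a base of $K_j$.

The vertices of a polytope in an open half-space induce a connected subgraph of its edge graph, since from each of them an increasing path leads to the maximizing face. Hence there are adjacent vertices $y_1,y_2$ of the base, both positive at $q_0$. Put
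$$F_k=\{q\in\operatorname{cone}(H_j):y_k(q)=0\}.$$
By adjacency, $F_1\cap F_2$ has codimension two, so it spans $\ker y_1\cap\ker y_2$.

Choose $z\in E_j^*$ negative at $q_0$ and non-negative at all other extreme points of $H_j$, and put
$$\Psi=x_1\otimes y_1+x_2\otimes y_2+\phi\otimes z .$$
This map sends the other extreme points into $K_A$. After multiplying $z$ by a small positive number, it also sends $q_0$ into $K_A$, because $x_1+x_2$ dominates $\phi$. So $\Psi\in K_{A\cup\{j\}}$.

Write $\Psi$ as a sum of facets, and suppose that every summand with $\phi$ in its range has rank one. The sum of these summands is $\phi\otimes y$ for some $y\in K_j$, possibly zero, and $\Psi-\phi\otimes y\in K_{A\cup\{j\}}$.

For $q\in F_1\cap F_2$ we have $\Psi(q)=z(q)\phi$. Every summand therefore sends $q$ to a multiple of $\phi$, and this multiple is zero unless $\phi$ is in its range. Thus $y=z$ on $F_1\cap F_2$, which gives
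$$z-y=c_1y_1+c_2y_2$$
for some real $c_1,c_2$. For $q\in F_2\setminus F_1$,
$$(\Psi-\phi\otimes y)(q)=y_1(q)(x_1+c_1\phi)\in K_A .$$
Since $x_1$ does not dominate $\phi$, we get $c_1\ge0$. Likewise $c_2\ge0$. Then $z(q_0)\ge0$, a contradiction. ∎

Call a functional on $E_A$ *indecomposable* if it is not a tensor product across any partition of $A$ into two groups.

**Proposition 1** *If $|A|\ge2$ and no $H_i$, $i\in A$, is a simplex, there is an indecomposable facet for $A$.*

For $|A|=2$, this is the polyhedral theorem of Aubrun et al. (2019).

**Proof.-** If $H_i$ is not a simplex, then $K_i$ is not simplicial, and some facet lies in the span of the others. Lemma 2 gives the result for two variables.

Suppose that $\phi$ is an indecomposable facet for $A$, with $|A|\ge2$. The products of one-variable facets are facets by Lemma 1. They span $E_A^*$, and none is proportional to $\phi$. So Lemma 2 applies to any further non-simplex $H_j$, and gives a facet $\Phi$.

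The rank of $\Phi$ excludes a decomposition between $A$ and $\{j\}$. Any other decomposition would make every element of its range, including $\phi$, a product across a partition of $A$. Thus $\Phi$ is indecomposable, and the result follows by induction. ∎

## 3 INDEPENDENCE

Let $H$ be a convex set of probabilities for $X_1,\dots,X_n$, with marginals $H_1,\dots,H_n$.

**Definition 2 (Type-2 and Type-3)** *$I_2(A)$ means that every extreme point of $H^A$ is the product of its one-variable marginals. $I_3(A)$ means that $H^A=P_A$.*

For disjoint groups $A,B$ and a likelihood $l:U_B\to[0,1]$, the unnormalized conditional set is
$$H^A|l=\Big\{\sum_{v\in U_B}l(v)\,p(\cdot,v):p\in H^{A\cup B}\Big\}.$$

**Definition 3 (Type-4)** *$I_4(A,B)$ means that for every likelihood $l$ on $U_B$ there is $\alpha\ge0$ such that*
$$\mathrm{CH}(\{0\}\cup H^A|l)=\alpha\,\mathrm{CH}(\{0\}\cup H^A).$$

For two variables these are the definitions of De Campos and Moral. The necessity of the first condition below is part of their Theorem 2.

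**Proposition 2** *$I_4(A,B)$ holds if and only if*

1. *$H^A\otimes H^B\subseteq H^{A\cup B}$, and*
2. *every slice in direction $A$ of a member of $H^{A\cup B}$ lies in $\operatorname{cone}(H^A)$.*

**Proof.-** Assume both conditions, and let $\alpha$ be the maximum expectation of $l$ over $H^B$. The members of $H^A|l$ lie in $\operatorname{cone}(H^A)$ and have mass at most $\alpha$. By condition 1 they include $\alpha H^A$. This gives $I_4(A,B)$.

Conversely, assume $I_4(A,B)$. Taking $l=\delta_v$ gives condition 2. Let $r$ and $q$ be extreme points of $H^A$ and $H^B$. Choose a strictly positive likelihood $l$ whose expectation over $H^B$ is maximized only at $q$. Comparing maximum masses shows that $\alpha$ is this expectation. As $\alpha r$ has maximum mass,
$$\alpha r=\sum_v l(v)p(\cdot,v)$$
for some $p\in H^{A\cup B}$, whose marginal on $U_B$ must be $q$. By condition 2 and the extremality of $r$, each $p(\cdot,v)$ is a multiple of $r$. So $p=rq$, which proves condition 1. ∎

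In particular, $I_4(A,B)$ holds whenever $H^{A\cup B}=H^A\otimes H^B$. By marginalization, it implies $I_4(A,B')$ for every group $B'\subseteq B$.

**Definition 4 (Critical group)** *Let $M=\{i:H_i\text{ is not a section}\}$ and $N=\{i:H_i\text{ is not a simplex}\}$. The critical group, which may be empty, is*
$$T=\begin{cases}M&\text{if }|N|\le1,\\ M\cup N&\text{if }|N|\ge2.\end{cases}$$

**Theorem 1** *Let $S$ be any group containing $T$, and number the variables so that $S=[s]$. Then $I_3([n])$ holds if and only if the following conditions hold:*

*a) $I_2(S)$;*

*b) $I_4(\{i\},[i-1])$ for $2\le i\le s$;*

*c) if $s<n$, then $I_4(S,[n]\setminus S)$, and $I_4(\{i\},[n]\setminus\{i\})$ for every $i>s$.*

The De Campos–Moral theorem is the case $n=s=2$.

**Proof.-** Necessity follows from the definitions and Proposition 2.

Assume a), b) and c). Then $I_4(\{i\},[i-1])$ holds for every $i\ge2$. By induction, Proposition 2 gives $P_{[i]}\subseteq H^{[i]}$ for every $i$. Condition a) gives $H^S\subseteq P_S$, so $H^S=P_S$. It remains to prove $H\subseteq P_{[n]}$ when $s<n$.

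Let $p\in H$. By c), its slices in direction $S$ lie in $\operatorname{cone}(P_S)$, and its slices in each direction $i>s$ lie in $\operatorname{cone}(H_i)$. In particular, $p\in E_S\otimes\bigotimes_{i>s}E_i=E_{[n]}$.

The cone $K_{[n]}$ is generated by functionals
$$\Phi\otimes\psi_{s+1}\otimes\cdots\otimes\psi_n,\qquad \Phi\in K_S,\quad\psi_i\in K_i .$$
If $|N|\ge2$, this follows from Lemma 1, because $N\subseteq S$. If $|N|\le1$, the same lemma shows that products of one-variable functionals already generate $K_{[n]}$.

Since $M\subseteq S$, each $\psi_i$ can be taken to be an evaluation. The value of such a generator at $p$ is the value of $\Phi$ at a slice in direction $S$, which is non-negative. Hence $p\in P_{[n]}$. ∎

The next theorem shows that the critical group is optimal for every choice of marginals. This remains so if we assume all type-4 statements and the factorization of all groups not containing $T$.

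**Theorem 2** *Let $H_1,\dots,H_n$ be any marginals with $|T|\ge2$. There is a convex set $H$ with these marginals such that*

1. *$I_4(A,B)$ holds for all disjoint groups $A,B$;*
2. *$I_3(A)$ holds for every group $A$ not containing $T$;*
3. *$I_2(A)$, and hence $I_3(A)$, fails for every group $A$ containing $T$.*

**Proof.-** For $i\in M$, choose a facet $\psi_i\in K_i$ which is not a multiple of an evaluation. If $|N|\le1$, put $\Phi=\bigotimes_{i\in M}\psi_i$. Otherwise, take an indecomposable facet $\phi$ for $N$ from Proposition 1, and put
$$\Phi=\phi\otimes\bigotimes_{i\in M\setminus N}\psi_i .$$
By Lemma 1, $\Phi$ is a facet for $T$. By construction it is not of the form
$$\mathrm{ev}_u\otimes\Theta,\qquad i\in T,\quad u\in U_i,\quad\Theta\in K_{T\setminus\{i\}}.\tag{1}$$
The functionals (1) generate a polyhedral subcone of $K_T$. As $\Phi$ is extreme, it is outside this subcone. By separation, there is $p^*\in E_T$ with $\Phi(p^*)<0$ on which all the functionals (1) are non-negative.

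Thus fixing any one coordinate $i\in T$ in $p^*$ gives a member of $\operatorname{cone}(P_{T\setminus\{i\}})$. In particular $p^*\ge0$, and we can normalize it to a probability distribution. Put
$$G=\mathrm{CH}(P_T\cup\{p^*\}),\qquad H=G\otimes P_{[n]\setminus T},$$
where an empty product is omitted. Every proper marginal of $p^*$ lies in the corresponding product set. Therefore $H^A=P_A$ if $T\not\subseteq A$, and $H^A=G\otimes P_{A\setminus T}$ otherwise. This gives the required marginals and property 2.

If $A\supseteq T$, then $I_2(A)$ would imply $H^A\subseteq P_A$, and so $p^*\in P_T$. This contradicts $\Phi(p^*)<0$ and proves property 3.

Finally, let $A,B$ be disjoint. If $T\subseteq A$, $T\subseteq B$ or $T\not\subseteq A\cup B$, then $H^{A\cup B}=H^A\otimes H^B$. In the remaining case $T$ meets both groups, and
$$H^A\otimes H^B=P_{A\cup B}\subseteq H^{A\cup B}.$$
A slice in direction $A$ then fixes at least one coordinate of $T$, so it lies in $\operatorname{cone}(P_A)$. Proposition 2 gives property 1. ∎

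**Corollary 1** *Fix the marginals and a family $\mathcal F$ of groups. The following are equivalent:*

1. *Every joint set with these marginals which satisfies all the statements $I_4(A,B)$, and $I_2(F)$ for all $F\in\mathcal F$, satisfies $I_3([n])$.*
2. *Either $|T|\le1$, or some member of $\mathcal F$ contains $T$.*

**Proof.-** If condition 2 holds, apply Theorem 1 with $S$ a singleton or a member of $\mathcal F$. If it fails, Theorem 2 gives a counterexample. ∎

The independent natural extension (De Cooman et al. 2011) consists of all distributions whose slices in each direction $i$ lie in $\operatorname{cone}(H_i)$.

**Corollary 2** *For given marginals, the following are equivalent:*

1. *The type-4 statements alone characterize type-3 independence.*
2. *The independent natural extension equals the strong product.*
3. *At most one marginal is not a simplex, and at most one is not a section.*

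**Proof.-** Condition 3 says that $|T|\le1$, so it is equivalent to condition 1 by Corollary 1. The extension always contains $P_{[n]}$. If $|T|\le1$, the slice argument in Theorem 1, with $S$ a singleton, proves the opposite inclusion. If $|T|\ge2$, the extension contains the strictly larger set of Theorem 2. ∎

**Example.-** Let $X_1$ be binary, with a probability in $[0.4,0.6]$. Let $X_2$ have four values, subject only to $q(1)+q(2)=1/2$. The first marginal is a simplex but not a section. The second is a square and a section. So $T=\{1\}$, and mutual irrelevance forces factorization, although neither marginal is precise or vacuous.

Now add any positive number of variables with the same marginal as $X_2$. Then $T=[n]$. Factorization can fail even if every type-4 statement holds and every proper group factorizes. ∎

## 4 CONDITIONAL INDEPENDENCE

Let $H$ now be a convex set of probabilities for $X,Y,Z$, with values in $U,V,W$. We again follow De Campos and Moral (1995).

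**Definition 5 (Conditional Type-2, Type-3 and Type-4)**

- *$I_2(X,Y|Z)$: under each extreme point of $H$, the variables $X$ and $Y$ are independent given $Z$.*
- *$I_3(X,Y|Z)$: $H=A\otimes B$ for some convex sets of functions $A$ on $U\times W$ and $B$ on $V\times W$.*
- *$I_4(X,Y|Z)$: for every $w\in W$ and likelihood $l$ on $V$, the convex hull of $0$ and $\{\sum_v l(v)p(\cdot,v,w):p\in H\}$ is a non-negative multiple of the hull obtained with $l=1$.*

Call $H$ *admissible* if $I_2(X,Y|Z)$, $I_4(X,Y|Z)$ and $I_4(Y,X|Z)$ all hold. These conditions do not imply type-3 independence, and we ask what must be added.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences about real polynomial equations and inequalities. It contains NP.

**Theorem 3** *Given a list of rational distributions generating $H$, deciding $I_3(X,Y|Z)$ is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard for admissible sets with $X$ and $Y$ binary.*

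So, unless $\mathrm P=\exists\mathbb R$, no additional condition checkable in polynomial time restores the De Campos–Moral equivalence. The next result needs no assumption from complexity theory. Its form follows the universality theorem of Abrahamsen et al. (2018).

**Theorem 4** *Let $D\subseteq[0,1]^d$ be closed and semialgebraic. There are a finite set $W$ and distributions $p_1^\theta,\dots,p_m^\theta$ on $\{0,1\}^2\times W$, affine in $\theta\in[0,1]^d$, whose convex hull is admissible for every $\theta$ and satisfies $I_3(X,Y|Z)$ exactly when $\theta\in D$.*

The proofs use three lemmas. A *system* will mean a finite list of equations in $x_1,\dots,x_r\in[0,1]$, each either linear or of the form $x_kx_l=x_h$ with $k,l,h$ distinct.

A *completion problem* consists of a left list $(a_i)$ and a right list $(b_j)$ of partial functions from a finite set $\Omega$ to $[0,1]$. A solution extends all of them to functions $\Omega\to[0,1]$ such that
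$$\sum_{\omega}a_i(\omega)b_j(\omega)=1\quad\text{for all }i,j .$$
The problem is *regular* if, for every $\omega$, there are fully specified $a_i,b_j$ with $a_ib_j=\delta_\omega$, and each list has a fully specified member vanishing at $\omega$.

**Lemma 3** *Every system can be transformed into a regular completion problem which is solvable if and only if the system is. For rational systems this takes polynomial time.*

**Proof.-** We first express the equations by orthogonality, in the manner of von Staudt's encoding of arithmetic by incidences. Let $e_0,\dots,e_r$ be unit vectors, and take the left vector $\xi=e_0+\sum_kx_ke_k$. For each equation $c_0+\sum_kc_kx_k=0$, take the right vector $c$ and require $\xi\perp c$.

For each equation $x_kx_l=x_h$, take a left vector and three right vectors, with new unknowns $t_1,t_2,z_1,z_2$:
$$\xi'=e_0+e_k+t_1e_l+t_2e_h,$$
$$\eta^1=z_1e_0-e_l,\qquad\eta^2=z_2e_k-e_h,\qquad\eta^3=e_l-e_h .$$
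Require $\xi'\perp\eta^1,\eta^2,\eta^3$, which says $z_1=t_1=t_2=z_2$. Require also $\xi\perp\eta^1,\eta^2$, which says $z_1=x_l$ and $z_2x_k=x_h$. Every unknown occupies only one entry, so the unknowns can be regarded as unspecified entries.

For each left-right pair without a requirement, add a coordinate. In it, that left vector has the entry 1, that right vector has an unspecified entry, and all other vectors have 0. We may now require all left-right pairs to be orthogonal.

Divide the right vectors by the maximum of 2 and the norms $\|c\|_1$. A solution of the system then gives an orthogonal completion with left entries in $[0,1]$ and right entries in $[-1,1]$. Conversely, any orthogonal completion with left entries in $[0,1]$ and real right entries solves the system.

Renumber the coordinates as $1,\dots,m$, and let $\Omega=\{0,1\}\times\{0,\dots,m\}$. Replace each left vector $\xi$ and each right vector $\eta$ by the following partial functions, where $1\le k\le m$:
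$$a(0,0)=1,\quad a(1,0)=0,\quad a(0,k)=1-\xi_k,\quad a(1,k)=\xi_k,$$
$$b(0,0)=\frac12,\quad b(0,k)=\frac1{2m},\quad b(1,k)=\frac{1+\eta_k}{2m}.$$
The entry $b(1,0)$ and all entries involving unknowns are unspecified. Add the indicators of the two rows of $\Omega$ to the left list, and the indicators of its columns to the right list. This makes the problem regular.

The equations involving these indicators say that each column of $a$ and each row of $b$ sums to one. Subject to these equations,
$$\sum_\omega a(\omega)b(\omega)=1+\frac1{2m}\sum_{k=1}^m\xi_k\eta_k .$$
So a solution gives an orthogonal completion. Conversely, if $\eta\in[-1,1]^m$, the value of $b(1,0)$ required by its row lies in $[0,1]$. Hence a solution of the system gives a solution of the completion problem. ∎

Next we turn a regular completion problem into a table of convex sets. Let $\Gamma$ consist of $\Omega$, a new point $\alpha_i$ for each $a_i$, and a new point $\beta_j$ for each $b_j$. Define two sets of labels:

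- $\mathcal S$ contains a symbol $*$, the singletons of $\Gamma$, and the pairs $\{\omega,\beta_j\}$ for which $b_j(\omega)$ is specified.
- $\mathcal T$ contains $*$, the singletons of $\Gamma$, and the pairs $\{\omega,\alpha_i\}$ for which $a_i(\omega)$ is specified.

For $s\in\mathcal S$ and $t\in\mathcal T$, define sets of functions on $\Gamma$ by
$$
\begin{aligned}
Q_{**}&=\mathrm{CH}\{\delta_\omega:\omega\in\Omega\},\\
Q_{st}&=\{1_{s\cap t}\}\quad\text{if }s,t\ne*,\\
Q_{*\{\beta_j\}}&=\{0\},\\
Q_{*\{\gamma\}}&=\mathrm{CH}\{0,\delta_\gamma\}\quad\text{for the other }\gamma\in\Gamma,\\
Q_{*\{\omega,\alpha_i\}}&=\mathrm{CH}\{0,\ \delta_\omega,\ a_i(\omega)\delta_\omega+\delta_{\alpha_i}\}.
\end{aligned}
$$
The sets $Q_{s*}$ are defined symmetrically, exchanging $a,\alpha$ with $b,\beta$.

**Lemma 4** *The completion problem is solvable if and only if there are convex sets $A_s,B_t$ of real functions on $\Gamma$ with $A_s\otimes B_t=Q_{st}$ for all $s,t$. In that case we can take $A_s=\{1_s\}$ and $B_t=\{1_t\}$ for $s,t\ne*$.*

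**Proof.-** Given a solution, use these singletons together with
$$A_*=\mathrm{CH}\bigcup_i\{a_i,\ a_i+\delta_{\alpha_i}\},\qquad B_*=\mathrm{CH}\bigcup_j\{b_j,\ b_j+\delta_{\beta_j}\},$$
where $a_i,b_j$ are zero outside $\Omega$. The set $A_*\otimes B_*$ is generated by the distributions $a_ib_j$, which include every $\delta_\omega$. By regularity, each list takes both values 0 and 1 at every $\omega$. This gives the other equalities.

Conversely, suppose the sets exist. For each $\gamma$, choose $c\in A_{\{\gamma\}}$ and $d\in B_{\{\gamma\}}$. Then $c(\gamma)d(\gamma)=1$. Multiply coordinate $\gamma$ by $d(\gamma)$ in all the sets $A_s$, and by $c(\gamma)$ in all the sets $B_t$. All products are unchanged, and now $c(\gamma)=d(\gamma)=1$. The entries $Q_{\{\gamma\}t}$ then show that every member of $B_t$, $t\ne*$, equals 1 on $t$. Likewise every member of $A_s$, $s\neq *$, equals 1 on $s$.

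It follows that $A_*$ and $Q_{*t}$ have the same restriction to $t$, for each $t\ne*$. Taking singletons, the members of $A_*$ have values in $[0,1]$, and some extreme point $\hat a_i$ of $A_*$ has $\hat a_i(\alpha_i)=1$. Taking $t=\{\omega,\alpha_i\}$ gives $\hat a_i(\omega)=a_i(\omega)$ whenever this value is specified.

We obtain $\hat b_j\in B_*$ in the same way. Since $\hat a_i\hat b_j\in Q_{**}$, the restrictions to $\Omega$ form a solution. ∎

Finally we put the table into one set of probabilities. Take the disjoint union
$$W=\Gamma\sqcup\mathcal S\sqcup\mathcal T\sqcup(\mathcal S\times\mathcal T),\qquad\kappa=3+|\mathcal S|+|\mathcal T| .$$
Each $\pi\in Q_{st}$ has total mass $|\pi|\le2$. Define a distribution $p_{st\pi}$ on $\{0,1\}^2\times W$ as follows. Its marginal on $W$ is

- $\pi/\kappa$ on $\Gamma$;
- $1/\kappa$ at each point of $\mathcal S\sqcup\mathcal T$;
- $(3-|\pi|)/\kappa>0$ at $(s,t)$, and zero elsewhere in $\mathcal S\times\mathcal T$.

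Under $p_{st\pi}$, we set $X=1$ exactly when $Z$ is the point $s$ of $\mathcal S$, and $Y=1$ exactly when $Z$ is the point $t$ of $\mathcal T$.

Let $H$ be the convex hull of these distributions. As $p_{st\pi}$ is affine in $\pi$, the listed generators of the sets $Q_{st}$ give polynomially many generators of $H$.

**Lemma 5** *The set $H$ is admissible, and the following are equivalent:*

1. *The completion problem is solvable.*
2. *$H$ satisfies $I_3(X,Y|Z)$.*
3. *Some convex set of probabilities with the same marginals as $H$ for $(X,Z)$ and $(Y,Z)$ satisfies $I_3(X,Y|Z)$.*

**Proof.-** Under each generator, $X$ and $Y$ are functions of $Z$. This gives type-2 independence. If $w\notin\mathcal T$, then $Z=w$ forces $Y=0$, so a likelihood $l$ only multiplies the conditional set by $l(0)$. If $w\in\mathcal T$, then $Z=w$ forces $X=0$. The two hulls in Definition 5 are then segments from 0 on the same ray, and the one for $l=1$ is non-trivial. This proves $I_4(X,Y|Z)$, and the other direction is symmetric.

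*1 implies 2.* Take the sets of Lemma 4, with the stated singletons. Extend $a\in A_s$ and $b\in B_t$ to functions $\bar a,\bar b$ on $W$, equal to 1 on $\mathcal S\sqcup\mathcal T$. On $\mathcal S\times\mathcal T$, let $\bar a$ vanish outside row $s$ and let $\bar b$ vanish outside column $t$. The remaining values are:

| | $\bar a(s,t)$ | $\bar b(s,t)$ |
|---|---|---|
| $t\ne*$ | $3-\sum_{\gamma\in t}a(\gamma)$ | $1$ |
| $s\ne*,\ t=*$ | $1$ | $3-\sum_{\gamma\in s}b(\gamma)$ |
| $s=t=*$ | $1$ | $2$ |

Let $f_{s,a}(u,w)=\bar a(w)/\kappa$ if $u=\delta_s(w)$, and zero otherwise. Let $g_{t,b}(v,w)=\bar b(w)$ if $v=\delta_t(w)$, and zero otherwise. The first function depends only on $s,a$, and the second only on $t,b$. Their product is $p_{st\pi}$ with $\pi=ab$. So the convex hulls of these two families factorize $H$.

*2 implies 3* is immediate.

*3 implies 1.* Let $G=A\otimes B$ have the given marginals. Let $G_{st}$ be the face of $G$ giving zero mass to all points of $\mathcal S\times\mathcal T$ other than $(s,t)$. We claim that
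$$G_{st}=\{p_{st\pi}:\pi\in Q_{st}\}.\tag{2}$$
The $(X,Z)$-marginal of $q\in G_{st}$ is a mixture of marginals of generators of $H$. Only generators labelled $s,t$ can occur, so it is the marginal of some $p_{st\pi}$. The same holds for $(Y,Z)$, with the same $\pi$, which is determined by the distribution of $Z$. Since $X$ and $Y$ are then functions of $Z$, we have $q=p_{st\pi}$. Conversely, $G$ has a member with the $(X,Z)$-marginal of any given $p_{st\pi}$. That member lies in $G_{st}$, so it is $p_{st\pi}$. This proves (2).

For each extreme point $\pi$ of $Q_{st}$, the distribution $p_{st\pi}$ is therefore extreme in $G$. Write it as $fg$, with $f$ and $g$ extreme in $A$ and $B$. Put $f$ in a collection $\mathcal A_s$ and $g$ in a collection $\mathcal B_t$.

Take any $f\in\mathcal A_s$ and any $s'\in\mathcal S\setminus\{s\}$. The function $g'$ chosen together with $f$ satisfies
$$f(0,s')g'(0,s')=1/\kappa,\qquad f(1,s')g'(0,s')=0 .$$
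Hence $f(1,s')=0$. For any $g\in\mathcal B_t$, the distribution $fg\in G$ thus gives zero mass to $\{X=1,Z=s'\}$. Every generator with first label $s'$ gives this event positive mass. So the $(X,Z)$-marginal of $fg$ involves only generators with first label $s$, and $fg$ vanishes on the other rows of $\mathcal S\times\mathcal T$. Symmetrically, it vanishes on the columns other than $t$. Hence $fg\in G_{st}$.

Let $A_s$ be generated by the restrictions to $\Gamma$ of $\kappa f(0,\cdot)$, $f\in\mathcal A_s$. Let $B_t$ be generated by the restrictions of $g(0,\cdot)$, $g\in\mathcal B_t$. By (2), all their products lie in $Q_{st}$. By construction, they include its extreme points. So $A_s\otimes B_t=Q_{st}$, and Lemma 4 applies. ∎

**Proof of Theorem 3.-** Find the extreme points $p_1,\dots,p_m$ of $H$ by linear programming. Type-3 independence holds if and only if there are functions $f_i$ on $U\times W$ and $g_i$ on $V\times W$ such that $f_ig_i=p_i$ and every $f_ig_j$ is a convex combination of $p_1,\dots,p_m$. This is an existential formula of polynomial size.

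Abrahamsen et al. (2018, Theorem 7) prove that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$. Halve the variables, and impose the lower bound $1/4$ by slack variables. Each product equation becomes $xy=h$ with $h=1/4$, and repeated variables can be copied by linear equations. The result is a system in our sense. Lemmas 3 and 5 complete the reduction. ∎

**Proof of Theorem 4.-** A closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities (Bochnak et al. 1998, Theorem 2.7.2). Write $D=\bigcup_\mu\bigcap_\nu\{g_{\mu\nu}\ge0\}$, scaled so that $|g_{\mu\nu}|\le1$ on the cube. A point $\theta$ of the cube is in $D$ if and only if
$$\prod_\mu\sum_\nu\big(g_{\mu\nu}(\theta)-y_{\mu\nu}\big)^2=0$$
for some $y_{\mu\nu}\in[0,1]$. Introduce variables for the monomials by copying and successive multiplication. This gives a system whose solutions project onto $D$.

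In Lemma 3, specify the entries of $\xi$ corresponding to $\theta$ instead of leaving them unknown. The specified entries of the completion problem, the generators of the sets $Q_{st}$ and the generators of $H$ are then affine in $\theta$. Lemma 5 gives the result. ∎

**Example.-** Apply the construction to $x_1=x_2$, $x_1x_2=x_3$, $x_3=1/2$. We get a set with rational extreme points which satisfies type-3 conditional independence. The passage from the extreme points of two factors to a solution needs only field operations, and it yields $x_1=1/\sqrt2$. So the set has no factorization with rational extreme points. ∎

## 5 THE MARGINAL PROBLEM

Suppose we are given convex sets $H_1$ for $(X,Z)$ and $H_2$ for $(Y,Z)$, with the same marginal for $Z$. De Campos and Moral (1995, Theorem 8) construct the largest joint set with these marginals and type-2 conditional independence. This set, $H_1\odot H_2$, is the convex hull of the distributions $p_1p_2/r$, where $p_1\in H_1$ and $p_2\in H_2$ have a common marginal $r$ for $Z$. They also observe that a type-3 solution need not exist. We can now classify this existence question.

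**Theorem 5** *Given the rational extreme points of such sets $H_1,H_2$, deciding whether they are the marginals of a set satisfying $I_3(X,Y|Z)$ is $\exists\mathbb R$-complete, even for binary $X$ and $Y$.*

**Proof.-** For hardness, use the two marginals of the set constructed for Theorem 3, and the equivalence of conditions 1 and 3 in Lemma 5.

For membership, take a pair of unknown functions $f_i,g_i$ for each extreme point of $H_1$ or $H_2$. Require $f_ig_i$ to have that point as its corresponding marginal. Require every $f_ig_j$ to be non-negative, with marginals in $H_1$ and $H_2$. These conditions form an existential formula of polynomial size.

If they hold, $\mathrm{CH}\{f_i\}\otimes\mathrm{CH}\{g_j\}$ is a solution. Conversely, a solution provides such pairs, because every extreme point of a marginal set is the marginal of an extreme point of the joint set. ∎

Theorem 9 of the same paper states that a type-3 solution, when it exists, equals $H_1\odot H_2$. We have not used this statement, and the following example shows that the inclusion can be strict.

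**Example.-** Let all three variables be binary. Let $H_1$ be generated by the two point masses with $X=0$, and by the distribution with $X=1$ and $Z$ uniform. Let $B$ be the set of all distributions for $Y$, regarded as functions on $V\times W$. Then $H=H_1\otimes B$ satisfies type-3 conditional independence, and its marginal $H_2$ contains all distributions for $(Y,Z)$.

So $H_1\odot H_2$ contains the distribution with $X=1$, $Z$ uniform and $Y=Z$. This is not in $H$, since $Y$ and $Z$ are independent under every member of $H$ for which $X=1$ is certain. ∎

## 6 CONCLUSIONS

Under irrelevance, the need for type-2 independence is governed by two properties of the marginals: being a simplex and being a section. They determine exactly the groups on which it is enough to check type-2 independence, and the cases in which no check is needed. For conditional independence the situation is very different. Among admissible sets, factorization can express any bounded system of polynomial equations, and the same difficulty appears in the marginal problem.

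Two questions remain open. Our proof of optimality uses the finiteness of the set of extreme points, and we have not extended Proposition 1 to general compact convex sets. The construction of Section 4 uses zero probabilities, so it does not determine the complexity of type-3 conditional independence for strictly positive sets.
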